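\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\M}{{\cal M}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\vv}{{\bf v}}
\newcommand{\chk}{\mathtt{check}}

\title{Short proofs for reversal-bounded\\ Dense-choice Counter Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouchy, Finkel and San Pietro proved that reversal-bounded Dense-choice Counter Machines gain no power from tests against integer constants, and that they define all formulae of the mixed additive theory of reals and integers. We give short proofs of both theorems. Tests on reversal-bounded counters are removed by performing them only at the two ends of a bounded number of monotone blocks. This takes a single extra counter, which cannot be avoided in general, and works in the presence of any number of free counters that are only tested against zero. Over non-negative values, a mixed formula is defined by a machine with three control states and at most one reversal per counter.
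\end{abstract}

\section{Introduction}

Counter machines have an undecidable reachability problem, but bounding the number of times each counter turns from increasing to decreasing, or back, makes their reachability sets Presburger-definable \cite{Ibarra78}. Xie, Dang, Ibarra and San Pietro \cite{XDIS03} carried this theory over to real-valued counters, which may also move by a non-deterministically chosen amount between $0$ and $1$. The role of Presburger arithmetic is then played by the \emph{mixed formulae}, that is, by $\mathrm{FO}(\R,\Z,+,<)$.

Bouchy, Finkel and San Pietro \cite{BFS09,BFS14} named these devices Dense-choice Counter Machines (DCM) and proved two theorems about them.\footnote{Statement numbers and comparisons refer to the 2009 version \cite{BFS09}.} The first one \cite[Lemma 2.10 and Theorem 2.11]{BFS09} says that reversal-bounded counters tested against constants up to $k$ can be replaced by reversal-bounded counters tested against $0$, even in the presence of a free counter. Its proof guesses the integer parts of the counters, saves copies of their values at each threshold, and validates the guesses in a final phase. It treats a restricted case, and then lifts four restrictions one by one. The second theorem \cite[Theorem 4.3]{BFS09} says that reversal-bounded DCM define all mixed formulae. Its proof assembles a machine by induction on terms, from submachines for copying, addition, subtraction, integer part and congruence.

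\paragraph{\bf Our contributions.}
We reprove the first theorem from the definitions (Theorem~\ref{thm:tests}). The proof rests on one observation: a monotone counter that lies in an interval at two instants lies in it at all instants in between. A bounded number of tests is therefore enough for a whole run, and each of them can be carried out on the spot, at the price of a few reversals. There are no saved copies, no final validation and no special cases. The resulting machine has $n+1$ reversal-bounded counters, where the bound in \cite{BFS09} is $2n+2k(n+1)$ for $n$ counters making one reversal each.

We then reprove the second theorem by writing down a three-state machine (Theorem~\ref{thm:formula}). As in \cite{BFS09}, the starting point is Weispfenning's quantifier elimination \cite{Weis99}; nothing else is used. Finally, the blocks of the first proof give the converse of the second theorem in a few lines, from Parikh's theorem. Only the extension of this converse to a free $0$-testable counter (Corollary~\ref{cor:free}) relies on \cite{XDIS03}, as it does in \cite{BFS09}.

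Several of the ingredients are classical. Cutting a run into boundedly many pieces with constant directions and test outcomes is a standard method for discrete counters; see Ibarra et al.\ \cite{ISDBK02} and, for regions delimited by constants, Hague and Lin \cite{HL11}. The regions we use appear in \cite{BFS09}, and so does the idea of testing a counter by subtracting and restoring. It is set aside there because it destroys reversal-boundedness; our point is that it does not, once it is confined to the ends of the pieces. Evaluating linear forms in counters is the usual way to recognize Presburger sets (cf.\ \cite{Ibarra78}), and summing the real amounts transition by transition is customary for continuous counters (cf.\ \cite{BH17}).

\section{Dense-choice Counter Machines}

\paragraph{\bf Notations.}
We write $\R_+$ for the non-negative reals and $]a,b[$ for an open interval. Vectors are in bold face. The same letter stands for a counter and for its current value. The model is that of \cite{BFS09}.

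\begin{definition}
Let $k\in\N$. A \emph{$k$-DCM} has finitely many control states, among them a final state $s_{fin}$, finitely many counters with values in $\R_+$, and finitely many transitions between states. A transition gives each counter $x$
\begin{itemize}
\item a \emph{guard}, which is $true$, $x<j$, $x=j$ or $x>j$ for an integer $0\le j\le k$;
\item a \emph{factor} $\lambda\in\Z$ and an \emph{action} $a\in\{1,\Delta\}$.
\end{itemize}
To fire the transition, all guards must hold. One number $\delta\in\;]0,1[$ is chosen, and each counter is changed by its $\lambda$ if its action is $1$, or by $\lambda\delta$ if its action is $\Delta$. The new values must be non-negative.

A counter is \emph{$0$-testable} if its only guards are $true$, $x=0$ and $x>0$. A \emph{DCM} is a machine whose counters are all $0$-testable.
\end{definition}

When we describe a transition, the counters we do not mention are neither tested nor changed. A \emph{configuration} is a state together with values for the counters. A \emph{run} is a finite sequence of firings, or \emph{steps}, from any configuration. It is \emph{accepting} if it ends in $s_{fin}$. We write $c\leadsto_\M c'$ if $\M$ has a run from $c$ to $c'$; this is the \emph{binary reachability} of $\M$.

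A \emph{reversal} of a counter on a run is a change of sign in the sequence of its non-zero factors. A counter is \emph{reversal-bounded} (r.b.) if some $r$ bounds its number of reversals on all accepting runs, and a machine is r.b.\ if all its counters are. A counter with no such requirement is \emph{free}.

\section{Removing tests against constants}

In this section, $\M$ is a $k$-DCM with counters $\x=(x_1,\dots,x_n)$, $n\ge1$, and any number of further $0$-testable counters $\y$, possibly none. We fix $r\in\N$ and let
\[B=n(r+1)(2k+2).\]

\subsection{Cutting a run into blocks}

The \emph{regions} are the $2k+2$ intervals
\[\{0\},\quad ]0,1[,\quad \{1\},\quad ]1,2[,\quad\dots,\quad \{k\},\quad ]k,\infty[.\]
They partition $\R_+$, and every guard has a constant truth value on each of them. A \emph{mode} is a pair $\mu=(R,\sigma)$, where $R=R_1\times\dots\times R_n$ is a product of regions and $\sigma\in\{-1,+1\}^n$.

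We obtain a DCM $\M_\mu$ from $\M$ as follows. Keep a transition only if, for every $i$, its guard on $x_i$ is true on $R_i$ and its factor $\lambda_i$ for $x_i$ satisfies $\sigma_i\lambda_i\ge0$. Then erase all guards on $\x$. The guards and updates of $\y$ are left as they are. Note that every $x_i$ is monotone along any run of $\M_\mu$.

\begin{definition}
A \emph{block} of mode $\mu=(R,\sigma)$ is a run $c_0\to\dots\to c_l\to c_{l+1}$ of $\M_\mu$, with $l\ge0$, such that $\x\in R$ holds in $c_0$ and in $c_l$.
\end{definition}

The last step of a block is allowed to leave $R$.

\begin{lemma}\label{lem:blocks}
Every block is a run of $\M$. Conversely, a run of $\M$ on which each $x_i$ makes at most $r$ reversals is a concatenation of at most $B$ blocks.
\end{lemma}
\begin{proof}
In a block, $x_i$ is monotone and lies in the interval $R_i$ in both $c_0$ and $c_l$. So it lies in $R_i$ in all of $c_0,\dots,c_l$, and the erased guards hold at every step.

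For the converse, split the run for each $i$ into at most $r+1$ phases, in each of which the factors of $x_i$ are all $\ge0$ or all $\le0$. Label every step by the mode $(R,\sigma)$ in which $\sigma_i$ is the direction of the current phase of $x_i$, and $R_i$ is the region of $x_i$ just before the step. Within a phase, $R_i$ changes at most $2k+1$ times. Hence $(R_i,\sigma_i)$ changes fewer than $(r+1)(2k+2)$ times in all, and the label changes fewer than $B$ times. Each maximal sequence of consecutive steps with the same label $\mu$ is a block of mode $\mu$.
\end{proof}

\subsection{The encoding}

It remains to test $\x\in R$ at the two ends of a block. We do so with one new counter $z$.

\begin{lemma}\label{lem:check}
For each product of regions $R$ there is a path $\chk(R)$ of at most $6n$ transitions, testing only against $0$, with the following property. Starting with $z=0$, the path can be traversed if and only if $\x\in R$, and every traversal restores the values of all counters.
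\end{lemma}
\begin{proof}
Treat $x_1,\dots,x_n$ in turn. Let $j$ be the left endpoint of $R_i$. First subtract $j$ from $x_i$, then execute the appropriate line below, and finally add $j$ back.
\[
\begin{array}{ll}
R_i=\{j\}: & x_i=0\,?\\[2pt]
R_i=\;]k,\infty[\,: & x_i>0\,?\\[2pt]
R_i=\;]j,j+1[\,: & (x_i:=x_i-\delta,\ z:=z+\delta);\quad x_i=0\,?;\quad (x_i:=x_i+\delta',\ z:=z-\delta');\quad z=0\,?
\end{array}
\]
The subtraction is impossible if $x_i<j$. The first two lines are then clearly correct. In the third, the test $x_i=0$ can be passed exactly when the value left after subtracting $j$ is a possible $\delta$, that is, lies in $]0,1[$. The test $z=0$ is passed exactly when $\delta'=\delta$, which restores both counters.
\end{proof}

\begin{theorem}\label{thm:tests}
From $\M$ and $r$ one can construct a DCM $\M'$ with counters $\x,\y,z$, having two states $s^{in}$ and $s^{out}$ for each state $s$ of $\M$, such that:
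\begin{enumerate}
\item the number of reversals of $x_1,\dots,x_n,z$ is bounded over all runs of $\M'$;
\item if $(s^{in},\x,\y,0)\leadsto_{\M'}(q^{out},\x',\y',z')$, then $z'=0$ and $(s,\x,\y)\leadsto_\M(q,\x',\y')$;
\item if $\M$ has a run from $(s,\x,\y)$ to $(q,\x',\y')$ on which each $x_i$ makes at most $r$ reversals, then $(s^{in},\x,\y,0)\leadsto_{\M'}(q^{out},\x',\y',0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The machine $\M'$ has a state $(s,b)$ for each state $s$ of $\M$ and each \emph{level} $0\le b\le B$. We let $s^{in}=(s,0)$ and $s^{out}=(s,B)$, and take $s_{fin}^{out}$ as the final state. For each $b<B$ and each mode $\mu=(R,\sigma)$, it also contains a copy of $\M_\mu$, with states $(s,b,\mu)$. These are connected, using fresh intermediate states, by:
\begin{itemize}
\item the path $\chk(R)$ from $(s,b)$ to $(s,b,\mu)$;
\item for each transition $t$ of $\M_\mu$ from $s$ to $q$, the path $\chk(R)$ followed by $t$, from $(s,b,\mu)$ to $(q,b+1)$;
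\item a transition that does nothing, from $(s,b)$ to $(s,b+1)$.
\end{itemize}
By Lemma~\ref{lem:check}, the ways of going from one level to the next, starting with $z=0$, are to do nothing or to perform a block, and $z$ is again $0$ afterwards. The runs from level $0$ to level $B$ thus perform exactly the concatenations of at most $B$ blocks. Conditions (2) and (3) now follow from Lemma~\ref{lem:blocks}.

Any run of $\M'$ consists of at most $B$ stays in copies of the machines $\M_\mu$ and at most $(12n+1)B$ other steps. During a stay, each $x_i$ is monotone and $z$ is constant. So these counters make fewer than $(12n+2)B$ reversals, which is condition (1).
\end{proof}

If the $x_i$ are r.b.\ in $\M$, with bound $r$, then the accepting runs of $\M$ and of $\M'$ (started at level $0$ with $z=0$) relate the same initial and final values. If $r$ bounds their reversals on all runs, then $\M'$ reproduces the whole binary reachability of $\M$. With no counter $\y$, this is Theorem~2.11 of \cite{BFS09}: \emph{every r.b.\ $k$-DCM can be encoded into a r.b.\ DCM}. With one counter $\y$ and $r=1$, it is their Lemma~2.10, since $n+1\le 2n+2k(n+1)$.

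The counter $z$ cannot be spared in general, already for a single transition guarded by $x<1$.

\begin{proposition}
No DCM with one counter has $\{(a,a)\mid 0\le a<1\}$ as its reachability relation between two given states.
\end{proposition}
\begin{proof}
Suppose one does, and choose a run from $a$ to $a$ for each $a\in\;]0,1[$. If all these runs reach the value $0$, then two of them, for some $a\ne a'$, reach it in the same state, and splicing them gives a run from $a$ to $a'$. So one of the runs stays positive and uses no guard $x=0$. Adding $1$ to all its values gives a run from $a+1$ to $a+1$, a contradiction.
\end{proof}

\section{Logical characterization}

\subsection{Preliminaries on mixed formulae}

A \emph{mixed formula} is a first-order formula with real and integer variables. Its terms are built from the variables, $0$ and $1$ by $+$, $-$ and the integer part $\lfloor\cdot\rfloor$. Its atoms are $E=E'$, $E<E'$ and, for integers $d\ge1$, $E\equiv_d E'$, which means $E-E'\in d\Z$. Weispfenning \cite{Weis99} proved that every mixed formula is effectively equivalent to a quantifier-free one. We need only the following consequence; for a geometric normal form, see Finkel and Leroux \cite{FL26}.

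\begin{lemma}\label{lem:flat}
For non-negative values of its free variables, a mixed formula $F(v_1,\dots,v_n)$ is effectively equivalent to a formula
\[\exists v_{n+1},\dots,v_N\in\N.\ \Phi,\]
where $\Phi$ is a Boolean combination of comparisons $P_j<Q_j$ and $P_j=Q_j$, $1\le j\le m$, and the $P_j,Q_j$ are affine forms in $v_1,\dots,v_N$ with coefficients in $\N$.
\end{lemma}
\begin{proof}
Make $F$ quantifier-free. Replace each atom $E\equiv_d E'$ by $E-E'=dh$, for a fresh integer variable $h$, and conjoin $dh\le E-E'<dh+d$ to the whole formula. Then, innermost first, replace each term $\lfloor E\rfloor$ by a fresh integer variable $h$, and conjoin $h\le E<h+1$. Each conjoined condition has exactly one solution $h$, so quantifying $h$ existentially preserves the meaning. Finally, write each $h$ as a difference of two variables over $\N$, and move all negative terms to the other side of their comparison.
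\end{proof}

\subsection{From mixed formulae to machines}

Following \cite{BFS09}, a machine \emph{defines} $F(v_1,\dots,v_n)$ if, when it is started in a given state $s_0$ with all counters at $0$, the values with which its first $n$ counters can reach $s_{fin}$ are exactly the non-negative solutions of $F$.

\begin{theorem}\label{thm:formula}
For every mixed formula one can construct a DCM that defines it, has three control states, and makes at most one reversal per counter on every run.
\end{theorem}
\begin{proof}
Take $\Phi$, $P_j$ and $Q_j$ from Lemma~\ref{lem:flat}. The counters are $x_1,\dots,x_n$ and a pair $p_j,q_j$ for each $j\le m$. The states are $s_0$, $s_1$ and $s_{fin}$, and the transitions are the following.
\begin{enumerate}
\item For each variable $v_i$, $i\le N$, there is a loop on $s_0$. Its action on all counters is $\Delta$ if $v_i$ is a real variable, and $1$ otherwise. Its factors for $p_j$ and $q_j$ are the coefficients of $v_i$ in $P_j$ and $Q_j$. If $i\le n$, its factor for $x_i$ is $1$.
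\item One transition from $s_0$ to $s_1$ adds the constant terms of all $P_j$ and $Q_j$ to $p_j$ and $q_j$.
\item For each $j$, a loop on $s_1$ subtracts the same $\delta$ from $p_j$ and $q_j$.
\item For each choice of one of $<,=,>$ for every pair $(P_j,Q_j)$ that makes $\Phi$ true, there is a transition from $s_1$ to $s_{fin}$. Its guards on the $j$-th pair of counters are
\[p_j=0,\ q_j>0\ \text{ for }<,\qquad p_j=0,\ q_j=0\ \text{ for }=,\qquad p_j>0,\ q_j=0\ \text{ for }>.\]
\end{enumerate}
Every non-negative real is a finite, possibly empty, sum of numbers in $]0,1[$. Hence the values with which $s_1$ can be entered from $s_0$ are exactly
\[x_i=v_i,\qquad p_j=P_j(\vv),\qquad q_j=Q_j(\vv),\]
where $\vv$ ranges over the non-negative assignments, of the right sorts, to $v_1,\dots,v_N$. The loops (3) preserve $p_j-q_j$, so a transition (4) can be fired only if its choice describes the true order of every $P_j(\vv)$ and $Q_j(\vv)$. Conversely, these loops can subtract $\min(p_j,q_j)$ from each pair, after which the guards for the true order hold. Thus $s_{fin}$ is reachable if and only if $\vv$ satisfies $\Phi$, and the $x_i$ still hold $v_1,\dots,v_n$.

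All increments take place in (1) and (2), and all decrements in (3), so no counter reverses twice.
\end{proof}

Negative values are represented in \cite{BFS09} by signs kept in the control state. For this, branch over $\varepsilon\in\{-1,+1\}^n$ to the machines for $F(\varepsilon_1v_1,\dots,\varepsilon_nv_n)$. We thereby recover Theorem~4.3 of \cite{BFS09}: \emph{every mixed formula is definable by a r.b.\ DCM}.

The same machine also realizes a formula $F(\vv,\vv')$ as a relation between the initial and final values of $\x$, with the other counters starting at $0$. Let the loop for $v_i$ decrement $x_i$ and the loop for $v'_i$ increment it. Put the former loops on a new initial state, which is left for $s_0$ by testing $\x={\bf 0}$.

\subsection{From machines to mixed formulae}

The converse, due to \cite{XDIS03} for $k=0$ and to \cite{BFS09} in general, also follows from Lemma~\ref{lem:blocks}. We use Parikh's theorem \cite{Parikh66} for finite graphs: the set of vectors that count how often each edge occurs on a path between two given vertices is effectively Presburger-definable.

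\begin{proposition}\label{prp:converse}
Let $\M$ be a $k$-DCM whose counters make at most $r$ reversals each on every run from state $s$ to state $q$. Then the relation $(s,\x)\leadsto_\M(q,\x')$ is definable by a mixed formula, computable from $\M$ and $r$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:blocks}, the relation is a finite union of compositions of block relations. A single step is clearly definable. So it suffices to define, for a mode $\mu=(R,\sigma)$, reachability in $\M_\mu$ between two given states and between values $\x,\x'\in R$.

Suppose a run fires the transition $t$ exactly $m_t$ times, with amounts $\delta$ adding up to $u_t$. Writing $\lambda_{t,i}$ and $a_{t,i}$ for the factor and action of $t$ on $x_i$, we have
\begin{equation}\label{eq:sum}
x'_i=x_i+\sum_{t:\,a_{t,i}=1}\lambda_{t,i}\,m_t+\sum_{t:\,a_{t,i}=\Delta}\lambda_{t,i}\,u_t\qquad(1\le i\le n).
\end{equation}
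Conversely, any path and any amounts satisfying (\ref{eq:sum}) form a run. Indeed, $\M_\mu$ has no guards on $\x$, and a monotone counter that is non-negative at both ends is non-negative throughout.

The possible vectors $(m_t)_t$ are given by Parikh's theorem. The possible $u_t$ are then those with $u_t=m_t=0$ or $0<u_t<m_t$, since one may choose $\delta=u_t/m_t$ at each firing of $t$.
\end{proof}

Together, Theorem~\ref{thm:formula} and Proposition~\ref{prp:converse} show that, for every $k$, the subsets of $\R_+^n$ defined by r.b.\ $k$-DCM are exactly those defined by mixed formulae.

To allow a free counter, we quote the result of \cite{XDIS03}: the binary reachability of a DCM with factors in $\{-1,0,1\}$, in which all counters but one make at most a given number of reversals, is effectively definable by a mixed formula.

\begin{corollary}\label{cor:free}
Proposition~\ref{prp:converse} remains true if $\M$ also has one free $0$-testable counter $y$.
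\end{corollary}
\begin{proof}
Only the last paragraph of the previous proof changes: we must now define the possible tuples $(y,y',(m_t)_t,(u_t)_t)$. Replace the counters $\x$ of $\M_\mu$ by non-decreasing counters $m_t$ and $u_t$, starting at $0$, and apply the quoted result. To obtain factors in $\{-1,0,1\}$, simulate $t$ by a step that tests its guard on $y$ and increments $m_t$, followed by the update of $y$. An update by an integer $\lambda$ becomes $|\lambda|$ unit steps, and one step adding $\delta$ to $u_t$. An update by $\lambda\delta$, $\lambda\neq0$, becomes $|\lambda|$ steps, each of which moves $y$ in the direction of $\lambda$ by its own amount and adds that amount to $u_t$. The average of these amounts plays the role of $\delta$, so the formula has only to divide $u_t$ by $|\lambda|$.
\end{proof}

\section{Conclusions and future work}

Both theorems of \cite{BFS09} follow from direct constructions. A reversal-bounded counter needs to be compared with constants only a bounded number of times, and one auxiliary counter serves for all these comparisons. A mixed formula needs only loops that load linear forms into counters, and loops that cancel these counters in pairs.

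\paragraph{\bf Future work.}
Our encoding saves counters by spending reversals, and we have not tried to minimize the latter. Also, Lemma~\ref{lem:blocks} says nothing about a free counter that is itself tested against non-zero constants, since such a counter may cross them unboundedly often. That case calls for a different argument.

\end{document}
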